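# Minimax Policy Regret Against Bayesian Adversaries with Unknown Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an unknown partially observable Markov game (POMG) in which the opponent uses private observations to forecast the learner's next action, and responds to that forecast. Existing guarantees against such *posterior-Lipschitz* adversaries also assume a low-complexity model class whose hidden dynamics are visible in the learner's data. We show that the posterior-Lipschitz condition suffices by itself. Fix the horizon $H$, the number $A$ of learner actions, the Lipschitz constant $L$ and an accuracy $\epsilon$. Then, in every POMG, average policy regret $\epsilon$ is attainable in a number of episodes polynomial in the number $N$ of learner observations. The bound does not depend on the state space or on the adversary's spaces. For $H=2$ and $T$ a sufficiently large power of $N$, we determine the minimax policy regret up to absolute constants: it is $\Theta(AL\,T\log N/\log T)$. The degree of the polynomial must therefore grow with $1/\epsilon$, and we show that it must also grow exponentially with $H$. The main tool is a structural theorem: a small random bias shared by the policy's logits makes the value analytic with a dimension-free radius, even when the response is discontinuous.

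## 1 Introduction

A strategic opponent often knows things that the learner does not know it knows. An attacker may have a source that hints at the defender's circumstances. A trading counterparty may buy data correlated with the learner's order flow. The opponent combines this information with the learner's policy, predicts the next action, and reacts. The learner sees neither the signal nor the prediction.

**The Challenge of Private Information.** Policy regret (Arora et al., 2012) compares the learner with the best fixed policy, evaluated against the response that this policy would provoke. Arora (2026) and Sang et al. (2025) study it in POMGs under a posterior-Lipschitz condition: the response varies smoothly with the adversary's Bayesian forecast of the learner's action. Arora (2026) proves $\tilde O(\sqrt T)$ policy regret. That theorem also assumes a model class of small Eluder dimension, a revealing condition, and an inequality converting likelihood error into error on the hidden dynamics. The Lipschitz constant enters only through the size of the class. It has remained open what the posterior-Lipschitz condition itself makes learnable.

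**From Policies to Forecasts.** A response that is merely Lipschitz in the policy can hide a good policy for exponentially many episodes. Forecasts have an additional property. If the learner ignores its observations, every possible adversary makes the same forecast, whatever it knows. The learner can therefore move forecasts that it cannot see. We use this to recover the value of every policy from experiments with policies that almost ignore their observations.

### 1.1 Our Contributions

**Learnability of every POMG.** Against any $L$-posterior-Lipschitz adversary with memory $m$, expected policy regret is at most $\epsilon T$ once
$$T\ \ge\ m\,(AN)^{(AH(1+L)/\epsilon)^{O(AH)}}$$
(Theorem 3.2). No model class, revealing condition or positivity is assumed. For discontinuous responses, a corresponding guarantee holds against a smoothed benchmark.

**The minimax rate at horizon two.** For $H=2$, $T=\lceil N^\kappa\rceil$, $\kappa\ge40A\max\{1,L\}$ and large $N$, the minimax policy regret satisfies
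$$\frac{AL}{1200\,\kappa}\,T\ \le\ \mathfrak R(T)\ \le\ \frac{200\,AL}{\kappa}\,T$$
(Theorems 3.3 and 4.2). Small accuracy $\epsilon$ thus costs $N^{\Theta(AL/\epsilon)}$ episodes. In the lower bound, the learner observes the state and knows everything except the adversary's emission kernel.

**The cost of signalling.** The exponent of $N$ must be $\Omega(A^{(H-2)/4})$, even for constant accuracy and an affine response (Theorem 4.3). For fixed $A$, $L\ge1$ and small $\epsilon$, the optimal exponent lies between $2^{\Omega(H)}$ and $2^{O(H\log H)}$.

**Extensions.** In a basic family of games with a known smooth response, regret $\mathrm{poly}(N)\,T^{1-c}$ is possible if and only if the response is a polynomial. It is impossible, in particular, against logit adversaries. If the adversary forecasts the state together with the action, $e^{\Omega(N)}$ episodes are necessary.

**Paper Organization.** Section 2 gives the model and the analyticity theorem. Sections 3 and 4 contain the upper and lower bounds, and Section 5 the extensions. Related work and the main proofs are in the appendices.

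## 2 Problem Setup and Structural Results

### 2.1 Partially Observable Markov Games

We use the protocol of Arora (2026). An episode has $H$ steps and starts from a random state. At step $h$, the players privately observe $o^A_h\sim E^A_h(\cdot|s_h)$ and $o^B_h\sim E^B_h(\cdot|s_h)$. They simultaneously choose actions $a_h$ and $b_h$. The learner receives $r_h(o^A_h)\in[0,1]$, and the next state is drawn from a kernel depending on $(s_h,a_h,b_h)$.

The learner's observations lie in $[N]$ and its actions in $[A]$, with $A\ge2$. All other spaces are finite but arbitrary, and the kernels are unknown. We write $\Delta$ for the simplex of distributions on $[A]$.

Let $I$ and $J$ be decision histories of the learner and the adversary at the same step. Each lists that player's observations and earlier actions. Policies are arbitrary stochastic maps from histories to actions. Under policies $\pi$ and $g$,
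$$\mathbb P^{\pi,g}(I,J)=c(I,J)\,\pi[I]\,g[J].$$
Here $\pi[I]$ and $g[J]$ are the products of each player's own action probabilities along the history, and $c(I,J)\ge0$ depends only on the game. The expected total reward is $V^\pi(g)$.

### 2.2 Adaptive Adversaries and Policy Regret

An adversary with memory $m$ plays $g^t=R(\pi^{t-m+1},\dots,\pi^t)$ in episode $t$, for a fixed unknown map $R$. Its stationary response is $g^\pi=R(\pi,\dots,\pi)$. Put $V(\pi)=V^\pi(g^\pi)$ and
$$PR(T)=T\sup_\pi V(\pi)-\sum_{t=1}^T V^{\pi^t}(g^t).$$

### 2.3 Forecasts and Assumptions

The adversary's *forecast* at $J$ is the conditional law of the learner's current action:
$$x_J(\pi)=\frac{\sum_I c(I,J)\,\pi[I]\,\pi(\cdot|I)}{\sum_I c(I,J)\,\pi[I]}\in\Delta. \tag{1}$$
It is defined when the denominator is positive. The factor $g[J]$ cancels, so (1) equals the reference posterior-predictive policy of Arora (2026) for any full-support reference policy.

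**Definition 2.1.** An adversary is *forecast-based* if there are Borel maps $f_J$ on $\Delta$ such that $g^\pi(\cdot|J)=f_J(x_J(\pi))$ whenever the forecast is defined. It is *$L$-posterior-Lipschitz* if, in addition, $\|f_J(x)-f_J(x')\|_1\le L\|x-x'\|_1$ for all $J,x,x'$.

The maps $f_J$ are unknown and may depend on the entire private history. Non-stationary responses are unrestricted. Let $\mathfrak R(T)$ be the minimax expected policy regret over all POMGs and all $L$-posterior-Lipschitz adversaries with memory $m$. The learner knows $A,N,H,L,m,T$.

**Remark 2.2.** We impose the condition in the true game only. Arora (2026) imposes it in every game of the model class at once. That is stronger, so our upper bounds cover it. With unrestricted policies, however, it excludes adaptation at first-step signals of unknown meaning.

To see this, let $A=2$ and identify a first-step policy with $\pi\in[0,1]^N$. Suppose a signal induces posteriors $p\ne p'$ on the learner's observation in two games. The uniform condition gives $f(\langle p,\pi\rangle)=f'(\langle p',\pi\rangle)$, and constant policies give $f=f'$. Perturbing a constant policy in a direction $w$ with $\langle p,w\rangle=1$ and $\langle p',w\rangle=0$ shows that $f$ is constant.

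### 2.4 Logit Smoothing and Analyticity

Let $\sigma(v)=1/(1+e^{-v})$. We parameterize policies by binary decisions. At history $I$, the policy $\pi_u$ goes through $a=1,\dots,A-1$ and stops at $a$ with probability $\sigma(u_{I,a})$. It plays $A$ if it never stops.

Call each pair $(h,a)$ with $a<A$ a *stage*, and order the $d=H(A-1)$ stages lexicographically. Let $\mathcal I_k$ be the set of coordinates $(I,a)$ of stage $k$. The total number $D$ of coordinates satisfies $D+1\le(AN)^H$.

For $z\in\mathbb C^d$, let $u\oplus z$ add $z_k$ to every coordinate of stage $k$. For $\eta\in(0,1/2]$, the *smoothed value* is
$$\bar V(u)=\mathbb E\,V(\pi_{u\oplus Z}),\qquad Z\sim\mathcal N(0,\eta^2I_d).$$
Define
$$|w|_k=\max_{i\in\mathcal I_k}|w_i|,\qquad \|w\|_*=\sum_k|w|_k,\qquad \rho=\tfrac1{70},\qquad \Lambda=2H3^de^{1/\eta^2}.$$

**Theorem 2.3 (Analyticity).** Consider any POMG and any forecast-based adversary. Suppose $u\in\mathbb R^D$ vanishes in all stages after $\ell$. On the subspace of vectors $w$ that vanish in all stages before $\ell$, the function $w\mapsto\bar V(u+w)$ extends holomorphically to the complex ball $\|w\|_*<\rho$. The extension is bounded by $\Lambda$.

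The noise has only $d$ dimensions, yet at $u=0$ it makes the value analytic in all $D$ coordinates. The reason is that, along any one trajectory, the effect of $w$ on the forecasts can be cancelled exactly by shifting $Z$. After this change of variables, $w$ no longer appears inside the response functions. The proof is in Appendix B.

## 3 Algorithm and Upper Bound

The algorithm measures $\bar V$ precisely near $u=0$ and extrapolates. Given $\eta$, set
$$Q=d\Big\lceil\frac{4\log(1/\eta)}\rho\Big\rceil,\quad n=\Big\lceil2^Q\log\frac{2\Lambda}\eta\Big\rceil,\quad \delta=\frac{(8n(D+1))^{-n}}6,\quad \gamma=\delta^{n+1}.$$
The *probes* and the *target cube* are
$$\mathcal P=\{(\delta\rho/n)\,\alpha:\alpha\in\mathbb Z_{\ge0}^D,\ |\alpha|\le n\},\qquad \mathcal U=[-\log(1/\eta),\log(1/\eta)]^D,$$
where $|\alpha|=\sum_i\alpha_i$. There are at most $(D+1)^n$ probes, and $n$ does not depend on $N$.

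**Algorithm 1 (Probe and Extrapolate).**

1. For each $u\in\mathcal P$, repeat the following $K=\lceil H^2\gamma^{-2}\log(2H|\mathcal P|/\eta)\rceil$ times. Draw $Z$, deploy $\pi_{u\oplus Z}$ for $m$ episodes, and record the total reward of the last one. Let $\hat V(u)$ be the average.
2. Choose any POMG with the same $A,N,H$ and any forecast-based adversary whose smoothed value $\bar V'$ satisfies $|\bar V'-\hat V|\le\gamma$ on $\mathcal P$. If there is none, play arbitrarily.
3. Choose $\hat u\in\mathcal U$ with $\bar V'(\hat u)\ge\sup_{\mathcal U}\bar V'-\eta$. Draw $Z$ and deploy $\pi_{\hat u\oplus Z}$ in all remaining episodes.

The fitted game need not resemble the true one. The next lemma shows that it nevertheless predicts the right values.

**Lemma 3.1 (Extrapolation).** Let $\bar V$ and $\bar V'$ be the smoothed values of two forecast-based instances with the same $A,N,H$. If $|\bar V-\bar V'|\le2\gamma$ on $\mathcal P$, then $|\bar V-\bar V'|\le\eta$ on $\mathcal U$.

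### 3.1 Main Result: Upper Bound

**Theorem 3.2 (Policy Regret Upper Bound).** There is an absolute constant $C$ such that the following holds for every POMG, every $T$ and every $\eta\in(0,1/2]$. Against any forecast-based adversary with memory $m$, Algorithm 1 satisfies
$$T\sup_{\mathcal U}\bar V-\mathbb E\sum_{t=1}^TV^{\pi^t}(g^t)\ \le\ 4\eta T+m(AN)^{\eta^{-Cd}}. \tag{2}$$
If the adversary is $L$-posterior-Lipschitz, then
$$\mathbb E\,PR(T)\ \le\ 7d(1+L)H^3\eta\,T+m(AN)^{\eta^{-Cd}}. \tag{3}$$

For $\epsilon\le1$, taking $\eta=\epsilon/(14d(1+L)H^3)$ gives the episode bound in Section 1.1. Tuning $\eta$ to $T>m$ instead gives
$$\mathfrak R(T)\le7d(1+L)H^3\,T\Big(\frac{2\log(AN)}{\log(T/m)}\Big)^{1/(Cd)}+\sqrt{mT}.$$
Bound (2) needs no continuity. It covers, for example, an adversary that myopically best-responds with unknown payoffs depending on its own history and the two current actions. The proofs are in Appendix C.

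### 3.2 A Sharp Bound at Horizon Two

When $H=2$, only the first actions affect the reward, so the POMG is a general one-move Bayesian game. Here an explicit polynomial can replace analytic continuation (Appendix D).

**Theorem 3.3.** Let $H=2$. Fix $A$, $m$, $L>0$ and $\kappa\ge40A\max\{1,L\}$. For all sufficiently large $N$ and $T=\lceil N^\kappa\rceil$,
$$\mathfrak R(T)\le200\,ALT/\kappa.$$

## 4 Lower Bound

### 4.1 Hard Instance Construction

A *hidden-signal game* is specified by a finite set $\mathcal E$ of moves and smooth functions $\psi_e:\Delta(\mathcal E)\to[-\frac12,\frac12]$, one for each $e\in\mathcal E$.

**Dynamics.** The learner observes a uniform type $i\in[N]$ and draws a move $e\sim\pi(\cdot|i)$.

**Adversary.** The adversary privately observes $j\sim E^B(\cdot|i)$. Each signal has a known sign $\beta_j\in\{0,\pm1\}$. Let $y_j=\sum_i\mathbb P(i|j)\pi(\cdot|i)$ be the law of the move given $j$ under the current policy.

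**Reward.** Given $(i,j,e)$, the reward is Bernoulli with mean $\frac12+\beta_j\psi_e(y_j)$. The learner sees its type, its move and its reward. Only $E^B$ is unknown.

Put $\Phi(y)=\sum_ey(e)\psi_e(y)$. Let $\mathrm{err}_n(\Phi)$ be the least uniform error with which a polynomial of degree at most $n$ approximates $\Phi$ on $\Delta(\mathcal E)$.

**Lemma 4.1.** For each $n\ge1$, there are a finite set of signed signals and a constant $C$, both independent of $N$ and $T$, with the following property. For all $N\ge4|\mathcal E|$, all $T$ and every algorithm, some kernel $E^B$ gives
$$\mathbb E\,PR(T)\ge T\Big(\tfrac12\mathrm{err}_n(\Phi)-C\,TN^{-n/2}\Big).$$

The proof hides a partition of the types. It chooses the posteriors of the positive and negative signals to have matching moments. Their effects then cancel to order $n$ unless the policy is correlated with the partition.

Taking $\mathcal E=[A]$ and $\psi_e=\psi$ gives a POMG with $H=2$, which we call the *basic game* of $\psi$. The learner observes the state $i$. The adversary plays $b=1$ with probability $\frac12+\beta_j\psi(x_j)$ and $b=0$ otherwise. The second state is $b$, which the learner observes and receives as its reward. Here $\Phi=\psi$, and the adversary is $L$-posterior-Lipschitz if $\psi$ is $L/2$-Lipschitz in $\ell_1$.

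**Theorem 4.2 (Matching Lower Bound).** Under the conditions of Theorem 3.3,
$$\mathfrak R(T)\ge ALT/(1200\,\kappa).$$
The bound holds for a basic game with known $\psi$.

Adding idle steps extends this to every $H\ge2$. Longer episodes also let the adversary learn from the learner's earlier actions, which costs much more.

**Theorem 4.3 (Signalling).** Suppose $n=\lfloor A^{(H-2)/4}/8\rfloor\ge1$ and $L\ge1$. There is $c=c(A,H)>0$ such that $\mathfrak R(T)\ge T/500$ for all sufficiently large $N$ and all $T\le cN^{n/2}$. The bound holds with known affine responses $f_J$.

The proofs are in Appendix E.

## 5 Extensions

### 5.1 Which Responses Allow Polynomial Regret?

**Corollary 5.1.** Fix a smooth $\psi$ and consider its basic games.

1. If $\psi$ is a polynomial of degree $n$ on $\Delta$, regret $\tilde O((AN+1)^n\sqrt T)$ is attainable.
2. Otherwise, no algorithm has expected regret $\mathrm{poly}(N,|O_B|)\,T^{1-c}$ for any $c>0$, where $O_B$ is the signal set.

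*Proof.* In the first case, $V$ is a polynomial of degree at most $n$ in $\pi$. The problem is a stochastic linear bandit of dimension $p\le(AN+1)^n$, for which Dani et al. (2008) give regret $\tilde O(p\sqrt T)$.

In the second case, $\mathrm{err}_n(\psi)>0$ for every $n$. Lemma 4.1 gives regret $\Omega(T)$ at some $T=\Theta(N^{n/2})$, with $|O_B|$ independent of $N$. For large $n$, this contradicts the proposed bound. ∎

The second case includes every nonconstant $\psi(x)=\sigma(\langle\theta,x\rangle)-\frac12$. This is the logit response of an adversary with payoff $\beta_j\theta_ab$.

The corollary is consistent with Arora (2026), whose assumptions require changes in $E^B$ to be visible in the learner's data. It shows that this requirement does not follow from observing the state, even together with the adversary's action.

### 5.2 Adversaries That Also Forecast the State

**Proposition 5.2.** Let $A=H=2$. Allow the response to be an unknown $2$-Lipschitz function of the adversary's posterior on the pair (state, learner action). Then the minimax policy regret is at least $T(\frac12-Te^{-N/8})$.

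*Proof.* Let the state $i$ be uniform and observed by the learner, and give the adversary no signal. Draw $\chi\in\{1,2\}^N$ uniformly. The adversary plays $b=1$ with probability
$$\tfrac12+2\big(\mathbb P^\pi(a=\chi(i))-\tfrac34\big)_+,$$
and the reward is $b$. The policy $\chi$ has value $1$. For any fixed policy, Hoeffding's inequality shows that the reward is a fair coin except with probability $e^{-N/8}$ over $\chi$. The interaction can therefore be coupled to one with fair-coin rewards, with failure probability at most $Te^{-N/8}$. ∎

### 5.3 Computational Considerations

Our guarantees concern the number of episodes. The probes are explicit and non-adaptive, but we give no efficient procedure for fitting the model or maximizing the estimated value.

## 6 Conclusion

The posterior-Lipschitz condition alone makes every POMG learnable to any fixed accuracy in polynomially many episodes, for fixed $A$, $H$ and $L$. It does not give $\sqrt T$ regret with polynomial constants. At horizon two and polynomial $T$, the rate is $\Theta(AL\,T\log N/\log T)$.

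We have not determined the power of $1/\epsilon$ in the exponent of $N$ for $H\ge3$. Our bounds place it between $1$ and $O(AH)$. The sharp rate for superpolynomial $T$ also remains open.

## References

- Aaronson, S. and Shi, Y. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 2004.
- Arora, R. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.
- Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- Barvinok, A. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- Berry, S. Estimating discrete-choice models of product differentiation. *RAND J. Econ.*, 1994.
- Bollini, M., Bacchiocchi, F., Coutts, S., Castiglioni, M., and Marchesi, A. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771, 2026.
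- Cohen, A., Daubechies, I., DeVore, R., Kerkyacharian, G., and Picard, D. Capturing ridge functions in high dimensions from point queries. *Constr. Approx.*, 2012.
- Dani, V., Hayes, T., and Kakade, S. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Doerr, B. and Mayer, S. The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223, 2019.
- Dunkl, C. and Xu, Y. *Orthogonal Polynomials of Several Variables*. Cambridge, 2014.
- Kozuno, T., Ménard, P., Munos, R., and Valko, M. Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*, 2021.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
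- Liu, Q., Szepesvári, C., and Jin, C. Sample-efficient reinforcement learning of partially observable Markov games. *NeurIPS*, 2022.
- Newman, D. and Shapiro, H. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.
- Nguyen-Tang, T. and Arora, R. Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- Rogers, C. and Shephard, G. The difference body of a convex body. *Arch. Math.*, 1957.
- Sang et al. Manuscript on policy regret in POMGs, 2025. Cited as described in Arora (2026).
- Vurankaya, I. A. and Topcu, U. Learning to persuade privately informed receivers. arXiv:2607.28342, 2026.
- Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
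- Zhao, G., Zhu, B., Jiao, J., and Jordan, M. Online learning in Stackelberg games with an omniscient follower. *ICML*, 2023.

## A Related Work

**Policy regret and POMGs.** The model and the posterior-Lipschitz condition come from Arora (2026) and Sang et al. (2025). Nguyen-Tang and Arora (2024) study a related consistency condition under full observation. The lower bound of Arora (2026) embeds a bandit and uses a constant adversary. Liu et al. (2022) prove lower bounds exponential in $H$ for POMGs with hidden opponent information.

Our lower bounds have a different source. For fixed $H$, external regret $\mathrm{poly}(A,N)\sqrt T$ is always attainable (Kozuno et al., 2021). The difficulty in Section 4 is therefore caused by the adversary's adaptation.

**Learning to commit.** Zhao et al. (2023) and Bollini et al. (2026) prove hardness results for best-responding followers with unknown payoffs. Closest to our setting, Vurankaya and Topcu (2026) learn to persuade a binary-action receiver who has an unknown private signal. They obtain $\tilde O(T^{3/4})$ regret with polynomial constants, for known utilities and under regularity assumptions, by locating the jumps of an exact best response. Smooth responses have no such jumps, and Corollary 5.1 rules out a comparable bound in our games.

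**Techniques.** Cohen et al. (2012) recover a single ridge function with nonnegative weights by sampling the diagonal of the cube and perturbing it. Our probes follow that idea, but must handle arbitrary mixtures, products across steps, and Bayesian ratios. Proposition 5.2 parallels the hardness result of Doerr and Mayer (2019) for signed weights.

Solving for a common logit shift resembles the market-share inversion of Berry (1994). Extrapolating an analytic function from a trivial point is central to Barvinok (2016), and chains of three-circle inequalities are standard in unique continuation. Appendix D uses Appell polynomials (see Dunkl and Xu, 2014) and a kernel in the style of Newman and Shapiro (1964).

The lower bounds use moment matching (Lepski et al., 1999; Wu and Yang, 2016) along a hidden direction (Diakonikolas et al., 2017). The degree bound in Appendix E.3 uses the symmetrization method of Nisan and Szegedy (1994) and Aaronson and Shi (2004).

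## B Proof of Theorem 2.3 (Analyticity)

**Reduction to binary stages.** A *monomial* is a product containing at most one factor $\sigma(\pm v_i)$ from each stage. Let $\omega$ range over the complete observation-action histories of both players with $c(I_H,J_H)>0$.

For a stage $k=(h,a)$, let $y^\omega_k(v)$ be the probability under $\pi_v$ that $a_h=a$, given $J_h$ and $a_h\ge a$. By (1),
$$y_k^\omega(v)=\frac{\sum_{i\in\mathcal I_k}c_iM_i(v)\,\sigma(v_i)}{\sum_{i\in\mathcal I_k}c_iM_i(v)}. \tag{4}$$
The $c_i\ge0$ are not all zero, and each $M_i$ is a monomial in the stages before $k$. The vector $y^\omega(v)$ determines all forecasts along $\omega$. Hence
$$V(\pi_v)=\sum_\omega M_\omega(v)\,F_\omega(y^\omega(v)). \tag{5}$$
The monomial $M_\omega$ is the product of the learner's action probabilities. The Borel function $F_\omega\ge0$ is the product of $c(I_H,J_H)$, the total reward and the adversary's action probabilities.

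On the strip $|\mathrm{Im}\,v|\le1$ we have $\mathrm{Re}\,e^{-v}>0$, so $|\sigma(v)|\le1$. Since $(\log\sigma)'(v)=\sigma(-v)$, any two points $v,v'$ of the strip satisfy
$$\sigma(v')=\sigma(v)e^\xi\quad\text{with}\quad|\xi|\le|v'-v|. \tag{6}$$

**Cancelling the perturbation.** Fix $\omega$. Let $w$ be as in the theorem, let $z\in\mathbb C^d$ satisfy $\sum_k|\mathrm{Im}\,z_k|<4\rho$, and put $v=u\oplus z$. We construct holomorphic functions $\zeta_k(z_1,\dots,z_k,w)$ with $|\zeta_k|\le2|w|_k$.

Set $\zeta_k=0$ for $k<\ell$. For $k\ge\ell$, suppose the earlier $\zeta$'s are defined, and consider
$$\Psi_k(\lambda)=\sum_{i\in\mathcal I_k}c_i\,M_i((v+w)\oplus\zeta)\,\big[\sigma(v_i+w_i+\lambda)-\sigma(v_i)\big],\qquad|\lambda|\le2\rho.$$
The monomials involve only earlier stages, so this is well defined. The bracket equals
$$(w_i+\lambda)\int_0^1\sigma'(v_i+t(w_i+\lambda))\,dt.$$
Apply (6) to each factor of $M_i$ and to both factors of $\sigma'(v)=\sigma(v)\sigma(-v)$, comparing with their values at $\mathrm{Re}\,v$. The exponents sum in modulus to at most
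$$2\sum_{k'}|\mathrm{Im}\,z_{k'}|+3\|w\|_*+4\rho\le15\rho.$$
Since $e^{15\rho}-1<1/4$, we can write
$$\Psi_k(\lambda)=\sum_i\mu_i(1+e_i)(w_i+\lambda),\qquad \mu_i=c_iM_i(\mathrm{Re}\,v)\,\sigma'(\mathrm{Re}\,v_i)\ge0,\quad|e_i|\le\tfrac14.$$
With $\mu=\sum_i\mu_i>0$, it follows that
$$|\Psi_k(\lambda)-\mu\lambda|\le\mu\big(\tfrac54|w|_k+\tfrac14|\lambda|\big). \tag{7}$$

On $|\lambda|=2\rho$, the right side is less than $\mu|\lambda|$. By Rouché's theorem, $\Psi_k$ has exactly one zero $\zeta_k$ in $|\lambda|<2\rho$, and it is simple. It is holomorphic in $(z,w)$ by the implicit function theorem. By (7), $|\zeta_k|\le\frac53|w|_k$, which completes the induction.

For real $(z,w)$, uniqueness and complex conjugation show that $\zeta$ is real. Moreover,
$$y^\omega((v+w)\oplus\zeta)=y^\omega(v). \tag{8}$$
There are three cases.

- For $k<\ell$, nothing in (4) changes.
- For $k=\ell$, the weights $M_i$ are unchanged, and $\Psi_\ell(\zeta_\ell)=0$ equates the numerators.
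- For $k>\ell$, every $v_i$ with $i\in\mathcal I_k$ equals $z_k$. Then $y_k^\omega(v)=\sigma(z_k)$, and $\Psi_k(\zeta_k)=0$ says that the new weighted average is also $\sigma(z_k)$.

**Changing variables.** For real $z$, Cauchy's estimate on a disc of radius $4\rho$ gives $|\partial\zeta_k/\partial z_k|\le1/2$. For real $w$, the triangular map $z\mapsto z+\zeta(z,w)$ is therefore a diffeomorphism of $\mathbb R^d$.

Let $\varphi$ be the density of $Z$. Substituting in each term of (5) and using (8) gives
$$\bar V(u+w)=\sum_\omega\int_{\mathbb R^d}\varphi(z+\zeta)\,M_\omega((v+w)\oplus\zeta)\,F_\omega(y^\omega(v))\prod_k\Big(1+\frac{\partial\zeta_k}{\partial z_k}\Big)dz, \tag{9}$$
where $\zeta$ depends on $\omega$. The integrand is holomorphic in $w$, because $w$ does not occur in $F_\omega$.

It remains to bound the integrand for complex $w$. By (6), the monomial has modulus at most $e^{3\rho}M_\omega(v)\le2M_\omega(v)$. The product has modulus at most $(3/2)^d$. With $\epsilon_k=2|w|_k$,
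$$|\varphi(z+\zeta)|\le\varphi(z)\prod_k\exp\Big(\frac{\epsilon_k|z_k|+\epsilon_k^2/2}{\eta^2}\Big).$$
This bound is independent of $\omega$ and integrates to at most $2^d\exp(\sum_k\epsilon_k^2/\eta^2)\le2^de^{1/\eta^2}$. Finally, $\sum_\omega M_\omega(v)F_\omega(y^\omega(v))=V(\pi_v)\le H$. Thus (9) is bounded by $\Lambda$. Since $\epsilon_k\le2\rho$, dominated convergence shows that it is holomorphic. ∎

## C Proof of Theorem 3.2

### C.1 Proof of Lemma 3.1

Let $W=(\bar V-\bar V')/(2\Lambda)$. Every extension of $W$ given by Theorem 2.3 is bounded by $1$, and $|W|\le\gamma$ on $\mathcal P$.

**From the probes to a ball.** Apply Theorem 2.3 with $u=0$ and $\ell=1$. By Cauchy's estimate on complex lines, the homogeneous Taylor term of degree $j$ is at most $(\|w\|_*/\rho)^j$ in modulus.

Let $P$ be the Taylor polynomial of degree $n$. Probes have norm at most $\delta\rho$. Hence $|W-P|\le2\delta^{n+1}$ and $|P|\le3\gamma$ on $\mathcal P$.

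With $\tau=\delta\rho/n$, Newton's interpolation formula reads
$$P(w)=\sum_{|\alpha|\le n}(\nabla_\tau^\alpha P)(0)\prod_i\binom{w_i/\tau}{\alpha_i},$$
where $\nabla_\tau^\alpha$ is the forward difference with step $\tau$. Each difference uses only probes and has modulus at most $3\gamma2^n$. Also $|\binom yj|\le\max\{1,|y|\}^j$ for complex $y$. For $\|w\|_*\le\rho$, we obtain
$$|P(w)|\le(D+1)^n\cdot3\gamma2^n\cdot(n/\delta)^n=\tfrac12\,4^{-n}.$$
Adding the Taylor remainder gives $|W(w)|\le4^{-n}$ on $\|w\|_*\le\rho/4$.

**From the ball to the cube.** Fix $u\in\mathcal U$. Move from $0$ to $u$ by setting the stages in order, using $Q/d$ equal moves for each. Every move has norm at most $\rho/4$. While stage $\ell$ is being set, all later stages vanish, so Theorem 2.3 applies at the current point with that $\ell$.

Suppose the extension at the current point is at most $\mu$ on the ball of radius $\rho/4$. Hadamard's three-circle theorem, applied on each complex line through the center, bounds it by $\sqrt\mu$ on the ball of radius $\rho/2$. This ball contains the ball of radius $\rho/4$ around the next point. The two extensions agree on the intersection of their domains, since it is convex and they agree at its real points. Passing from $\ell$ to $\ell+1$ only restricts the extension to a subspace.

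After $Q$ moves, $|W(u)|\le4^{-n2^{-Q}}\le\eta/(2\Lambda)$. ∎

### C.2 The Cost of Smoothing

**Lemma C.1.** For an $L$-posterior-Lipschitz adversary,
$$\sup_\pi V(\pi)\le\sup_{\mathcal U}\bar V+3d(1+L)H^3\eta.$$

*Proof.* Suppose $\nu$ has full support and $\|\pi(\cdot|I)-\nu(\cdot|I)\|_1\le\epsilon$ for all $I$. Put $g=g^\pi$. The trajectory laws satisfy $\|\mathbb P^{\pi,g}-\mathbb P^{\nu,g}\|_1\le H\epsilon$.

The forecasts are the conditional laws of $a_h$ given $J_h$ under these two measures. The expected $\ell_1$ distance between conditional laws is at most twice the distance between the joint laws. Hence
$$\mathbb E^{\pi,g}\|x_{J_h}(\pi)-x_{J_h}(\nu)\|_1\le2H\epsilon.$$
Telescoping over the steps gives $\|\mathbb P^{\pi,g^\pi}-\mathbb P^{\nu,g^\nu}\|_1\le H\epsilon+2LH^2\epsilon$. Total rewards lie in $[0,H]$, so
$$|V(\pi)-V(\nu)|\le(1+L)H^3\epsilon.$$

Given $\pi$, clip its stopping probabilities to $[\frac\eta{1+\eta},\frac1{1+\eta}]$, and let $u\in\mathcal U$ be their logits. Since $\sigma$ is $\frac14$-Lipschitz, the bound applies to $\nu=\pi_{u\oplus Z}$ with $\epsilon=2\sum_k(\eta+|Z_k|/4)$. This has mean at most $3d\eta$. ∎

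### C.3 The Regret Bound

The last episode of each block faces the stationary response. The records for a probe $u$ are therefore independent, lie in $[0,H]$, and have mean $\bar V(u)$. By Hoeffding's inequality, all estimates are $\gamma$-accurate except with probability $\eta/H$.

On this event, the true instance is feasible in Step 2. Lemma 3.1 then gives $\bar V(\hat u)\ge\sup_{\mathcal U}\bar V-3\eta$. Every episode after the first $m(K|\mathcal P|+1)$ thus has expected value at least $\sup_{\mathcal U}\bar V-4\eta$. The earlier episodes cost at most $H$ each.

We have $n\le\eta^{-O(d)}$, $H\le d\le\eta^{-d}$ and $D+1\le(AN)^H$. Consequently,
$$\log\big(H(K|\mathcal P|+1)\big)=O\big(n^2\log(n(D+1))\big)\le\eta^{-O(d)}\log(AN).$$
This proves (2), and Lemma C.1 gives (3). ∎

## D Proof of Theorem 3.3 (Horizon Two)

Approximating $V$ by a polynomial is not enough, because regression in high dimension can amplify the approximation error. We construct a particular approximating polynomial whose coefficients can be measured directly.

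### D.1 Auxiliary Lemmas

Use coordinates $t_1,\dots,t_{A-1}$ on $\Delta$, with $t_A=1-\sum_{a<A}t_a$. Let $dt$ be the uniform probability measure. For $\alpha\in\mathbb Z_{\ge0}^{A-1}$, define
$$p_\alpha=\frac{(-1)^{|\alpha|}}{\alpha!}\partial^\alpha\big(t^\alpha t_A^{|\alpha|}\big),\qquad\lambda_\alpha(\phi)=\int\phi\,p_\alpha\,dt.$$
For polynomial $\phi$, integration by parts has no boundary terms and gives
$$\lambda_\alpha(\phi)=\frac1{\alpha!}\int t^\alpha t_A^{|\alpha|}\,\partial^\alpha\phi\,dt. \tag{10}$$
Thus $\lambda_\alpha(t^\alpha)>0$, while $\lambda_\alpha(t^\beta)=0$ if $|\beta|\le|\alpha|$ and $\beta\ne\alpha$. Also $\deg p_\alpha\le|\alpha|$. The $p_\alpha$ with $|\alpha|=k$ therefore form a basis of the space $\mathcal V_k$ of degree-$k$ orthogonal polynomials.

For $c\in[-1,1]^{A-1}$, define $t^{(c)}\in\Delta$ by $t^{(c)}_a=t_a+c_at_at_A$ for $a<A$.

**Lemma D.1.** For continuous $\phi$, we have $|\lambda_\alpha(\phi)|\le(2A)^{|\alpha|}\|\phi\|_\infty$. If $\|c\|_\infty\le1/(4A)$, then
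$$\int\phi(t^{(c)})\,dt=\sum_\alpha\lambda_\alpha(\phi)\,c^\alpha.$$

*Proof.* Cauchy's estimate on a unit polydisc gives $|p_\alpha|\le(2A)^{|\alpha|}$ on $\Delta$. For polynomial $\phi$, the identity follows from Taylor's formula and (10). Both sides are continuous in the uniform norm, so it holds for all continuous $\phi$. ∎

**Lemma D.2.** For even $n\ge2A$, there are polynomials $R_\alpha$ with $\deg R_\alpha\le|\alpha|$ such that
$$\mathcal J\phi=\sum_{|\alpha|\le n}\lambda_\alpha(\phi)R_\alpha$$
satisfies $\|\mathcal J\phi-\phi\|_\infty\le5AL/n$ whenever $\phi$ is $L/2$-Lipschitz in $\ell_1$.

*Proof.* The map $t(\xi)=(|\xi_a|^2)_a$ sends the uniform measure on the unit sphere of $\mathbb C^A$ to $dt$. It satisfies $\|t(\xi)-t(\xi')\|_1\le2\|\xi-\xi'\|_2$.

Let $q_l$ be the orthonormal Gegenbauer polynomials for the law of $y=\mathrm{Re}\langle\xi,\xi'\rangle$, with $\xi'$ uniform. They obey
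$$yq_l=b_lq_{l+1}+b_{l-1}q_{l-1},\qquad2b_l=\sqrt{1-\frac{(A-1)(A-2)}{(l+A-1)(l+A)}}\ \ge\ 1-\frac{A^2}{l^2}.$$
Let $q$ be $\sum_{l=n/2}^n\sin(2\pi l/n)\,q_l$, normalized so that $\mathbb Eq(y)^2=1$. Its coefficients $a_l$ have one sign and satisfy $2\sum_la_la_{l+1}=\cos(2\pi/n)$. Hence
$$\mathbb E[yq(y)^2]\ge(1-4A^2/n^2)\cos(2\pi/n)\ge1-9A^2/n^2.$$
Under the density $q(y)^2$, the mean of $\|\xi-\xi'\|_2=\sqrt{2-2y}$ is therefore at most $5A/n$. So the operator
$$\mathcal J\phi(\xi)=\mathbb E\big[q(y)^2\phi(t(\xi'))\big]$$
has the claimed error.

The function $\mathcal J\phi$ is a polynomial of degree at most $2n$ in $(\xi,\bar\xi)$, invariant under coordinatewise phase changes. It is thus a polynomial of degree at most $n$ in $t$. The operator is self-adjoint, so it vanishes on the orthogonal complement of these polynomials. By the Funk–Hecke theorem, the kernel acts as a scalar on each space of spherical harmonics, so $\mathcal J$ does not raise degrees. Let the $R_\alpha$ be the images under $\mathcal J$ of the bases dual to $(p_\alpha)$ in each $\mathcal V_k$. ∎

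### D.2 The Estimator

Constants below may depend on $A,L,m,\kappa$, but not on $N$ or the instance. Let $n$ be the largest even integer with $9n+5\le\kappa$. Then $n\ge\kappa/18\ge2A$.

**An approximating polynomial.** Let $p(i,j)$ be the joint law of the two first observations, so that $x_j(\pi)=\sum_ip(i|j)\pi(\cdot|i)$. Let $\phi_{iaj}(x)\in[0,2]$ be the expected total reward given $(i,j)$ and the action $a$, when the adversary plays $f_j(x)$. Only the second reward depends on $x$, so $\phi_{iaj}$ is $L/2$-Lipschitz. We have
$$V(\pi)=\sum_{i,a}\pi(a|i)\,U_{ia}(\pi),\qquad U_{ia}(\pi)=\sum_jp(i,j)\,\phi_{iaj}(x_j(\pi)).$$
Replacing each $\phi_{iaj}$ by $\mathcal J\phi_{iaj}$ gives a polynomial $\tilde V$ with $|\tilde V-V|\le5AL/n$.

Using $\sum_at_a=1$, make each $R_\alpha$ homogeneous of degree $|\alpha|$ in $(t_1,\dots,t_A)$. Expanding shows that $\tilde V(\pi)$ is a linear combination, with known bounded coefficients, of the $O(N^{n+1})$ numbers
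$$\sum_jp(i,j)\,\lambda_\alpha(\phi_{iaj})\prod_{l=1}^{|\alpha|}p(i_l|j),\qquad|\alpha|\le n. \tag{11}$$

**The coefficients are derivatives of measurable quantities.** For $c=(c_i)_{i\in[N]}$ with small $c_i\in\mathbb R^{A-1}$, let $\pi^{c,t}(\cdot|i)=t^{(c_i)}$. Its forecasts are $t^{(\bar c_j)}$, where $\bar c_j=\sum_ip(i|j)c_i$. By Lemma D.1,
$$G_{ia}(c):=\int U_{ia}(\pi^{c,t})\,dt=\sum_jp(i,j)\sum_\alpha\lambda_\alpha(\phi_{iaj})\,\bar c_j^{\,\alpha}.$$
This series is holomorphic and bounded by $2^A$ on $\|c\|_\infty<1/(4A)$.

Let $a_1,\dots,a_{|\alpha|}$ list the actions with multiplicities $\alpha$. The mixed derivative of $G_{ia}$ at $0$ in the variables $c_{i_l,a_l}$ equals $\alpha!$ times (11).

**Measuring the derivatives.** Put $\tau=1/(N\log N)$ and $\gamma=\tau^{2n+1}$. Each derivative involves at most $n$ variables. Set all other variables to zero and use the grid $\{0,\tau,\dots,2n\tau\}$ in each of these. Interpolation gives a difference formula with weights $O(\tau^{-n})$ that is exact for polynomials of degree $2n$.

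The Taylor remainder on the grid is $O(\gamma)$. Grid values accurate to $O(\gamma)$ therefore give (11) to within $O(\tau^{n+1})=o(N^{-n-1})$. This gives $\tilde V$ uniformly to within $o(1)$. There are $O(N^n)$ grid points in total.

To estimate $G_{ia}(c)$, draw $t$ uniformly and deploy $\pi^{c,t}$ for $m$ episodes. In the last episode, record
$$\frac{\mathbf 1\{o_1^A=i,\ a_1=a,\ t_a\ge\gamma\}\cdot(\text{total reward})}{\pi^{c,t}(a|i)}.$$
Since $\pi^{c,t}(a|i)\ge t_a/2$, this lies in $[0,4/\gamma]$. Its bias is at most $2\,\mathbb P(t_a<\gamma)\le2A\gamma$. By Hoeffding's inequality, $\lceil\gamma^{-4}\log^2N\rceil$ repetitions per grid point make all estimates $O(\gamma)$-accurate with probability $1-o(1)$.

**Regret.** Exploration lasts $N^{9n+4+o(1)}=o(T)$ episodes. The learner then commits to a maximizer of the estimate of $\tilde V$. Its expected policy regret is at most $(10AL/n+o(1))T$, which is at most $200ALT/\kappa$ for large $N$. ∎

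## E Proofs of the Lower Bounds

### E.1 Proof of Lemma 4.1

Assume $\mathrm{err}_n(\Phi)>0$, since otherwise the claim is trivial. By duality for uniform approximation and Carathéodory's theorem, there are finitely many points $\lambda_j\in\Delta(\mathcal E)$ and nonzero weights $\nu_j$ such that
$$\sum_j|\nu_j|=1,\qquad\sum_j\nu_j\Phi(\lambda_j)=\mathrm{err}_n(\Phi),\qquad\sum_j\nu_jP(\lambda_j)=0\ \text{ if }\deg P\le n. \tag{12}$$
Use one signal for each $j$, with $\beta_j=\mathrm{sign}\,\nu_j$, and one further signal of sign $0$.

**Construction.** Let $\bar\lambda=\sum_j|\nu_j|\lambda_j$. Since $N\ge4|\mathcal E|$, there are integers $N_e$ summing to $N$ with
$$N_e\ge N\Big(\frac{\bar\lambda(e)}2+\frac1{4|\mathcal E|}\Big).$$
Draw a labelling $\chi:[N]\to\mathcal E$ uniformly among those with class sizes $N_e$. For $\chi(i)=e$, set
$$E^B(j|i)=|\nu_j|\,\lambda_j(e)\,\frac N{2N_e}.$$
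These numbers sum over $j$ to at most one. The remaining mass goes to the signal of sign $0$.

Signal $j$ has probability $|\nu_j|/2$, and
$$y_j=\sum_e\lambda_j(e)\,\bar\pi_e,$$
where $\bar\pi_e$ is the average of $\pi(\cdot|i)$ over class $e$. The policy that plays $\chi(i)$ has $y_j=\lambda_j$. Its value is $\frac12+\frac12\mathrm{err}_n(\Phi)$.

**Indistinguishability.** Fix a policy $\pi$. Let $\bar\pi$ be its average over all types, and put $\delta=\max_e\|\bar\pi_e-\bar\pi\|_\infty$. Given a type in class $e$ and a move $e'$, the mean reward minus $\frac12$ is
$$\frac N{2N_e}\sum_j\nu_j\,\lambda_j(e)\,\psi_{e'}(y_j).$$
Expand $\psi_{e'}$ around $\bar\pi$ to degree $n-1$. After multiplication by $\lambda_j(e)$, the Taylor polynomial has degree at most $n$ in $\lambda_j$. Its contribution vanishes by (12). The displayed quantity is therefore $O(\delta^n)$, uniformly in the type and the move. Hoeffding's inequality for sampling without replacement gives $\mathbb E_\chi\delta^n=O(N^{-n/2})$, uniformly in $\pi$.

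Now run the algorithm with independent fair-coin rewards. Its policies in this run are independent of $\chi$. Couple the real run to it, using the same types, the same internal randomness, and a maximal coupling of rewards. The probability that the runs first differ in any given episode is $O(N^{-n/2})$.

The expected total reward of the real run, averaged over $\chi$, is thus at most $T/2+O(T^2N^{-n/2})$. Some $\chi$ attains the claimed regret. ∎

### E.2 Proof of Theorem 4.2

Put $n=\lceil2\kappa\rceil+1\le3\kappa$, $p=A-1$ and $\tau=p/(12n)$. Take a maximal $\tau$-separated subset of $\Delta$ in $\ell_1$.

The balls of radius $\tau$ around its points cover $\Delta$. Within the affine hull of $\Delta$, each ball is a translate of $\frac\tau2(\Delta-\Delta)$. The inequality of Rogers and Shephard (1957) gives $\mathrm{vol}(\Delta-\Delta)\le\binom{2p}p\mathrm{vol}(\Delta)\le4^p\mathrm{vol}(\Delta)$. Since $n\ge p$, the number of points is at least
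$$(2\tau)^{-p}=(6n/p)^p>(2en/p)^p\ge\binom{n+p}p.$$
This exceeds the dimension of the space of polynomials of degree at most $n$. Hence some weights $\nu_j$ on these points, with $\sum_j|\nu_j|=1$, annihilate all such polynomials.

Let $h=L\tau/4\le1/2$, and assign the value $h\,\mathrm{sign}\,\nu_j$ to point $j$. This assignment is $L/2$-Lipschitz. Extend it to $\mathbb R^A$ with the same constant, clip it to $[-h,h]$, and mollify it so that no value changes by more than $h/2$. The result $\psi$ is smooth and $L/2$-Lipschitz. Testing against $\nu$ shows that $\mathrm{err}_n(\psi)\ge h/2$.

Since $TN^{-n/2}\to0$, Lemma 4.1 gives regret at least $(h/4-o(1))T$ in the basic game of $\psi$. Finally,
$$\frac h4=\frac{L(A-1)}{192\,n}\ge\frac{AL}{1152\,\kappa}.\qquad∎$$

### E.3 Proof of Theorem 4.3

**Construction.** Let $q=A^{H-2}$. The learner observes its type $i$ at step 1 and nothing further until the final reward. Its first $H-2$ actions form a message $z\in[q]$. The state records the type and the message.

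The adversary observes nothing before step $H-1$. At that step it observes $j\sim E^B(\cdot|i)$ and, independently, a noisy message $z'$ with law
$$K(z'|z)=\tfrac12\mathbf 1\{z'=z\}+\tfrac1{2q}.$$
It plays $b=1$ with probability $\frac12+\beta_j(x-\frac12)$, where $x$ is its forecast that the learner's current action $a$ is $1$. This response is affine and $1$-Lipschitz. The final reward is $b$ if $a=1$, and a fair coin otherwise.

This is a hidden-signal game with moves $(z,a)\in[q]\times[A]$. For a law $y$ on moves, put
$$u(z')=\sum_zK(z'|z)\,y(z,1),\qquad v(z')=\sum_{z,a}K(z'|z)\,y(z,a)\ge\frac1{2q}.$$
Then
$$\psi_{(z,a)}(y)=\mathbf 1\{a=1\}\sum_{z'}K(z'|z)\Big(\frac{u(z')}{v(z')}-\frac12\Big)$$
is smooth, and
$$\Phi(y)=\sum_{z'}\frac{u(z')^2}{v(z')}-\frac12\sum_zy(z,1).$$
By Lemma 4.1, it suffices to prove $\mathrm{err}_n(\Phi)>1/240$.

**Symmetrization.** For nonempty $S\subseteq[q]$, put $r=q/|S|$. Let $y^S$ give mass $1/(2q)$ to each move $(z,2)$, and mass $r/(2q)$ to each move $(z,1)$ with $z\in S$. Then $(u,v)=\frac1{4q}(r+1,r+3)$ on $S$, and $(u,v)=\frac1{4q}(1,3)$ off $S$. Therefore
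$$\Phi(y^S)=\frac1{12}-\frac1{3(r+3)}. \tag{13}$$

Suppose a polynomial $P$ of degree at most $n$ approximates $\Phi$ to within $1/240$. Average $P(y^S)$ over all sets $S$ of a given size. A monomial of degree $k$ in the coordinates $y(z,1)$, involving $l\le k$ distinct messages, has average
$$\Big(\frac r{2q}\Big)^k\prod_{i<l}\frac{q/r-i}{q-i}.$$
This is a polynomial in $r$ of degree at most $k$. We obtain a univariate polynomial $\bar P$ of degree at most $n$ that is within $1/240$ of (13) at each node $r\in\{q/1,q/2,\dots,q/q\}$. In particular, $|\bar P|\le1/10$ at the nodes.

**The degree bound.** Let $X=\sqrt q\ge64$. Each $r\in[1,X]$ has the node $q/\lceil q/r\rceil$ in $[1,r]$, at distance at most $r^2/q\le1$. With $Y=\max_{[1,X]}|\bar P'|$, it follows that $|\bar P|\le\frac1{10}+Y$ on $[1,X]$.

Expression (13) is $0$ at $r=1$ and at least $1/60$ at a node in $[2,3]$. Hence $Y\ge1/240$. Markov's inequality for the derivative of a polynomial now gives
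$$Y\le\frac{2n^2}{X-1}\Big(\frac1{10}+Y\Big)\le\frac{50n^2}{X-1}\,Y.$$
But $n\le\sqrt X/8$, so $50n^2\le50X/64<X-1$. This contradiction proves $\mathrm{err}_n(\Phi)>1/240$. ∎
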